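# Optimal Feedback Monitoring of a Diffusive Particle in One Dimension at Weak Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an observer with a small measurement budget can follow a random walk on the line, when earlier outcomes may be used to decide where to measure next. The detectors are weak single-site ones, with likelihood ratios of bounded kurtosis. They can be relocated freely, and their squared signal-to-noise ratios add up to at most $\varepsilon^2$ in each time step. We prove that the smallest average posterior entropy that can be maintained at all times is $(1+o(1))/(2\kappa\varepsilon)$ as $\varepsilon\to0$. The constant $0<\kappa\le1/\pi$ does not depend on the outcome distributions. It is defined by a control problem for the linear heat equation, which we do not solve in closed form. A single movable detector attains the optimum to leading order, whereas without feedback the entropy always diverges. For a budget decreasing as $\varepsilon_t\simeq\lambda/\ln t$, the least achievable entropy at time $t$ has a transition at $\lambda=1/\kappa$.

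---

Measurements that compete with a mixing dynamics can produce sharp changes in what an observer knows. The phenomenon is familiar from monitored quantum circuits [1,2] and has a classical counterpart in Bayesian inference [3]. Its simplest setting is one random walker seen through noisy detectors. The posterior is then the endpoint law of a directed polymer. This problem has been studied on the line, on trees, and in two and three dimensions [4–7], with all sites measured at the same rate.

Uniform monitoring becomes expensive as the particle spreads. Gerbino, Giachetti, Le Doussal and De Luca [8] therefore let the rate per site decay as $c(t)\sim t^{-\alpha}$. Using replicas, they found an entropy $\min(\alpha,\frac12)\ln t$, governed by the coupling $c(t)\sqrt t$. This coupling is proportional to the total effort spent per unit time in the diffusive window. A fixed total effort is thus their marginal case $\alpha=1/2$, where the entropy grows at the unmonitored rate. They close by asking for optimized protocols that exploit earlier outcomes. Adaptive sensing has been analyzed for signals that jump to fresh locations [9] and for targets of constant velocity [10], and there are algorithms for targets hopping between cells [11]. These works do not give the optimal accuracy for a diffusing particle.

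In this Letter we solve the optimization problem to leading order at weak signal. If $\varepsilon^2$ is the effort available in each time step and $S_t$ is the average posterior entropy, then
$$
\inf_{\text{protocols}}\ \sup_t S_t=\frac{1+o(1)}{2\kappa\,\varepsilon},\qquad \varepsilon\to0, \tag{1}
$$
with a universal constant $\kappa$. The least error that can be maintained in the position is $\exp[(1+o(1))/(2\kappa\varepsilon)]$.

The power of $\varepsilon$ is specific to feedback. A detector held at one site gives the marginal disordered pinning model, whose characteristic scale is $\exp(\mathrm{const}/\varepsilon^2)$ [12–14]. Moreover, every schedule fixed in advance has $S_t\ge\frac14\ln t-O(1)$, see Sec. A of the End Matter (EM). Complete proofs of the main result are in the Supplemental Material (SM).

*Discrete model and the controlled polymer.*—Let $X_t$ be the simple random walk on $\mathbb Z$, with $X_0=0$ and $p_t(x)=\mathbb P(X_t=x)$. A *detector* placed at a site returns an outcome of law $P_1$ if the particle is there and $P_0$ otherwise. Given the path and the placements, outcomes are drawn independently. We assume
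$$
\frac{dP_1}{dP_0}=1+\sigma\eta,\qquad \int\eta^2dP_0=1,\qquad \int\eta^4dP_0\le K, \tag{2}
$$
for a fixed $K\ge1$. The *effort* of the detector is $\sigma^2$. For weak signals, the Gaussian and inverse-Gamma measurements of Ref. [8] satisfy (2) with $K=4$, and have $\sigma^2\simeq2D_{\rm KL}(P_1\|P_0)$.

In each round $t\ge1$, a *protocol with budget $\varepsilon$* selects finitely many sites and a detector for each. The choice may depend on earlier outcomes and on independent randomness. The efforts must obey
$$
\sigma_t(x)^2=\varepsilon^2\mu_t(x),\qquad \sum_x\mu_t(x)\le1 .
$$
Relocation is free, and unused effort cannot be saved for later rounds. We write $\pi_t$ for the posterior of $X_t$ after round $t$, and $S_t=-\mathbb E\sum_x\pi_t(x)\ln\pi_t(x)$.

Let $\mathbb E_0$ denote the average when the same protocol is run with no particle present. The unnormalized weight of site $x$ just before round $t$ satisfies
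$$
z_{t+1}(x)=\sum_yp_1(x-y)z_t(y)[1+\sigma_t(y)\eta_t(y)],\qquad z_1=p_1 .
$$
Equivalently,
$$
z_t(x)=p_t(x)+\varepsilon\sum_{s<t}\sum_yp_{t-s}(x-y)\sqrt{\mu_s(y)}\,z_s(y)\,\eta_s(y). \tag{3}
$$
For any function $F$ of the record before round $t$, Bayes' rule gives $\mathbb E[F;X_t=x]=\mathbb E_0[Fz_t(x)]$. This is the polymer representation of Refs. [5,6,8], except that the observer now decides where the disorder is placed.

*Linear problem and main result.*—Let $G_u(x)=\sqrt{2/(\pi u)}\,e^{-x^2/2u}$ be the Gaussian approximation to $p_u(x)$. Fix a smooth nondecreasing cutoff $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Consider the heat equation driven by one movable source of white noise, and maximize the mean height under the source:
$$
\phi_t(x)=\int_0^t\psi(t-s)G_{t-s}(x-x_s)\,dW_s,\qquad
V(L)=\sup\frac1L\int_0^L\mathbb E\,\phi_t(x_t)\,dt . \tag{4}
$$
Here $L$ is an integer. The supremum is over progressively measurable real processes $x_t$, in any filtration for which $W$ is a Brownian motion.

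**Theorem.** *The limit $\kappa=\lim_{L\to\infty}V(L)/\ln L$ exists, and $0<\kappa\le1/\pi$. For every $K$ and $\delta\in(0,1)$ there are $C<\infty$ and $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(a) For every protocol with budget $\varepsilon$ and every $t\ge1$,*
$$
S_t\ \ge\ -\ln\mathbb E\max_x\pi_t(x)\ \ge\ \frac12\min\Big\{\ln t,\ \frac{1-\delta}{\kappa\varepsilon}\Big\}-C. \tag{5}
$$

*(b) For every detector satisfying (2) with $\sigma=\varepsilon$, there are a protocol using only this detector, once per round, and estimates $\hat X_t$ such that*
$$
\sup_tS_t\le\frac{1+\delta}{2\kappa\varepsilon},\qquad
\sup_t\mathbb E|X_t-\hat X_t|\le\exp\Big(\frac{1+\delta}{2\kappa\varepsilon}\Big). \tag{6}
$$

Any estimate satisfies $\mathbb P(|X_t-\hat X_t|\le h)\le(2h+1)\,\mathbb E\max\pi_t$. Part (a) therefore shows that the constant $1/(2\kappa)$ is optimal in both bounds of (6).

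A heuristic argument explains the scale. Start from a flat prior $z\equiv1$, and suppose that the weight under the detector is close to a number $\mathsf z$. Then (3) becomes the linear problem (4) with noise amplitude $\varepsilon\mathsf z$. Optimal placement gives $\mathsf z\simeq1+\varepsilon\mathsf z\,\kappa\ln t$, so the effective coupling $g=\varepsilon\mathsf z$ obeys
$$
g\simeq\frac{\varepsilon}{1-\kappa\varepsilon\ln t},\qquad \frac{dg}{d\ln t}\simeq\kappa g^2. \tag{7}
$$
Without feedback $\mathbb E\phi_t(x_t)=0$, and the quadratic term is absent. With feedback, the observer stays after favorable outcomes and leaves after unfavorable ones, on every time scale. The coupling reaches order one at $\ln t\simeq1/(\kappa\varepsilon)$, where the free entropy $\frac12\ln t$ equals (1).

*Lower bound.*—A general protocol need not keep $\mathsf z$ nearly constant. It can divide its effort among many sites, or exploit rare large values of $z$. The next inequality shows that neither improves the constant.

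**Proposition 1.** *Let $f_s(y)$ be determined before round $s$, be supported on measured sites $y\equiv s\pmod 2$, and vanish outside $T$ consecutive rounds. Assume that $Q_s=\sum_yf_s(y)^2$ is in $L^{3/2}$, and set $\varphi_t(x)=\sum_{s<t}\sum_yp_{t-s}(x-y)f_s(y)\eta_s(y)$. As $T\to\infty$, uniformly in $f$ and in the detectors satisfying (2),*
$$
\mathbb E_0\sum_{t,x}f_t(x)^2\varphi_t(x)\le(\kappa+o(1))\ln T\ \sum_t\mathbb E_0Q_t^{3/2}. \tag{8}
$$

The reason is that a noise power bounded in $L^{3/2}$ can fluctuate appreciably on only a few time scales. On all other scales a time change reduces the problem to (4). Multiplying (3) by $\mu z^2$ and using (8) gives a closed bound as long as $\kappa\varepsilon\ln T\le1-\delta$. This leads to part (a) (SM, Sec. V).

*Optimal protocol.*—We show that a near-optimizer of (4) can be replaced by a bounded rule with finitely many steps. Running a rescaled copy of this rule on each time scale realizes (7) until $g$ is only logarithmically small. Write $\mathbb E^x$ for the average with the particle started at $x$.

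**Proposition 2.** *Fix $K$ and $\delta>0$. There are $c,C>0$ such that, for small $\varepsilon$ and any detector satisfying (2) with $\sigma=\varepsilon$, the following exists. It is a one-detector protocol, called a run, of even duration $T\le e^{(1+\delta)/(\kappa\varepsilon)}$ and confined to $|x|\le C\sqrt T$, whose output $Y\in[-1,1]$ satisfies*
$$
\mathbb E_0Y=0,\qquad \sum_{x\in2\mathbb Z}\mathbb E^xY\ \ge\ \frac{c\sqrt T}{\ln^4(1/\varepsilon)} . \tag{9}
$$

A run thus acts as a fairly strong detector of width $\sqrt T$. Turning it into a tracker is cheap on the scale of (1).

**Proposition 3.** *For small $\varepsilon$, translated runs can be combined into a protocol with $\sup_t\mathbb E|X_t-\hat X_t|\le\sqrt T\,e^{C/\sqrt\varepsilon}$.*

The proof uses a quadratic statistic of the kind introduced for pinning models by Giacomin, Lacoin and Toninelli [13], followed by a search that recovers the particle after each loss. An integer variable with mean absolute value $m$ has entropy at most $\ln(1+m)+C$. Applying this to $X_t-\hat X_t$, Propositions 2 and 3 give part (b).

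*Time-dependent budget.*—Let the budget $\varepsilon_t>0$ be nonincreasing, and let $S_t^*$ be the infimum of $S_t$ over all protocols obeying it. If $\varepsilon_t\ln t\to\lambda\in[0,\infty)$, the Theorem implies (EM, Sec. B)
$$
\lim_{t\to\infty}\frac{S_t^*}{\ln t}=
\begin{cases}
1/2,&\lambda\le1/\kappa,\\
1/(2\kappa\lambda),&\lambda>1/\kappa .
\end{cases} \tag{10}
$$
Thus feedback reveals a transition inside the marginal case of Ref. [8]. It occurs at a total effort $\varepsilon_t^2\simeq(\kappa\ln t)^{-2}$.

*Discussion.*—At weak signal, optimal tracking of a diffusing particle is governed by a single number from a linear problem. The outcome distributions and the number of detectors do not affect the leading order. The per-round constraint and the kurtosis bound both enter the proof of (5), and we make no claim when they are dropped.

Two questions remain. We do not know the value of $\kappa$ beyond $0<\kappa\le1/\pi$. We also do not know whether the greedy protocol, which always measures the most probable site, attains (1).

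## References

1. Y. Li, X. Chen, and M. P. A. Fisher, Phys. Rev. B **98**, 205136 (2018).
2. B. Skinner, J. Ruhman, and A. Nahum, Phys. Rev. X **9**, 031009 (2019).
3. A. Nahum and J. L. Jacobsen, Phys. Rev. B **112**, 235113 (2025).
4. T. Jin and D. G. Martin, Phys. Rev. Lett. **129**, 260603 (2022).
5. S. W. P. Kim and A. Lamacraft, Phys. Rev. E **111**, 024135 (2025).
6. F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, Phys. Rev. Res. **7**, 033105 (2025).
7. E. McCulloch and A. Nahum, *Bayesian tracking of a diffusing target in two and three dimensions*, arXiv:2609.00144.
8. F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca, *Bayesian monitoring of a diffusive particle in one dimension*, arXiv:2609.28655.
9. R. M. Castro and E. Tánczos, *Are there needles in a moving haystack?*, arXiv:1702.07899.
10. Y. Kaspi, O. Shayevitz, and T. Javidi, *Searching with measurement dependent noise*, arXiv:1611.08959.
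11. G. E. Newstadt, D. L. Wei, and A. O. Hero III, *Resource-constrained adaptive search and tracking for sparse dynamic targets*, arXiv:1404.2201.
12. B. Derrida, V. Hakim, and J. Vannimenus, J. Stat. Phys. **66**, 1189 (1992).
13. G. Giacomin, H. Lacoin, and F. L. Toninelli, *Marginal relevance of disorder for pinning models*, arXiv:0811.0723.
14. Q. Berger and H. Lacoin, *Pinning on a defect line*, arXiv:1503.07315.
15. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. (Springer, 1999), Chs. IV and V.
16. D. L. Burkholder, Ann. Probab. **1**, 19 (1973).
17. G. David and J.-L. Journé, Ann. of Math. **120**, 371 (1984).

## End Matter

*A) Protocols without feedback.*—Suppose the placements are fixed in advance. Let $t\ge4$ and $u=\lfloor\sqrt t\rfloor$, and reveal $X_{t-u}$. Then $S_t\ge H(X_u)-I$, where $H$ is the entropy and $I$ is the mutual information between the path and the last $u$ rounds, given $X_{t-u}$. Comparing with the law without a particle, and using $D_{\rm KL}(P_1\|P_0)\le\sigma^2$, we get
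$$
I\le\sum_{t-u<s\le t}\sum_xp_s(x)\sigma_s(x)^2\le C\varepsilon^2 .
$$
Hence $S_t\ge\frac14\ln t-C(1+\varepsilon^2)$.

*B) Decreasing budget.*—For the lower bound in (10), reveal $X_{\lfloor t/2\rfloor}$ and apply (5) to the remaining rounds, with budget $\varepsilon_{\lfloor t/2\rfloor}$. For the upper bound, either do not measure, or use part (b) with the constant budget $\varepsilon_t$ up to time $t$. Let $t\to\infty$ and then $\delta\to0$.

*C) Upper bound on $\kappa$.*—Since $G_u(x)=\pi^{-1}\int e^{-u\omega^2/2+i\omega x}d\omega$, the Itô isometry gives, for $t\le L$,
$$
\mathbb E\sup_x|\phi_t(x)|\le\frac1\pi\int\Big(\int_1^Le^{-u\omega^2}du\Big)^{1/2}d\omega
\le\frac1\pi\int e^{-\omega^2/2}\min(\sqrt L,|\omega|^{-1})\,d\omega .
$$
The last expression is $\pi^{-1}\ln L+O(1)$.

---

# Supplemental Material

Section I collects estimates used throughout. Section II proves Proposition 1 and the existence of $\kappa$. Section III analyzes nested protocols and shows that $\kappa>0$. Section IV constructs near-optimal rules. Sections V, VI and VII prove part (a) of the Theorem, Proposition 2 and Proposition 3.

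We write $E$ for $\mathbb E_0$ and for averages over Brownian noise, and $\|\cdot\|_q$ for the corresponding norms. We use martingale representation, the Dambis–Dubins–Schwarz time change, and the Burkholder–Davis–Gundy (BDG) inequalities [15,16]. The latter state that, for $1<q<\infty$, the terminal value, the maximum and the square function of a martingale started at zero have comparable $L^q$ norms.

## I. Sources and octave estimates

### I.1 Continuum sources

A *source* consists of a Brownian motion $W$ and progressively measurable processes $x_s,f_s$, with $f$ vanishing outside a bounded interval. Set
$$
A(I)=\int_If_s^2ds,\quad \tau_i=A([i-1,i]),\quad Q_i=E[\tau_i|\mathcal F_{i-1}],\quad \Theta=\sum_iE\tau_i^{3/2}.
$$
We assume $\Theta<\infty$. Jensen's inequality gives $\sum_iEQ_i^{3/2}\le\Theta$. A *unit source* on $[0,L]$ has $f=\mathbf 1_{[0,L]}$, so $\Theta=L$.

For a kernel $k(u,x)$ vanishing for $u\le0$, define the *gain*
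$$
J(k)=E\int\phi_t(x_t)f_t^2\,dt,\qquad \phi_t(x)=\int k(t-s,x-x_s)f_s\,dW_s .
$$
We call $t-s$ the *age* of the pair $(s,t)$. For $1\le a\le a'\le\infty$, let
$$
k^{a,a'}(u,x)=[\psi(u/a)-\psi(u/a')]\,G_u(x).
$$
Thus $LV(L)$ is the supremum of $J(k^{1,L})$ over unit sources on $[0,L]$. The gain per unit time is invariant under diffusive rescaling of the source and the cutoffs.

When $a'\le2a$, we call $k=k^{a,a'}$ an *octave* at scale $a$. Every $k^{a,a'}$ is a sum of octaves at scales $a,2a,4a,\dots$. An octave is supported on ages in $[a,4a]$. Writing $k(u,x)=\iint\hat k(\nu,\omega)e^{i\nu u+i\omega x}d\nu\,d\omega$, scaling gives
$$
\iint|\hat k|\,(1+a|\nu|+\sqrt a\,|\omega|)\,d\nu\,d\omega\le Ca^{-1/2}. \tag{S1}
$$
For any kernel with $\hat k\in L^1$, applying BDG to each Fourier mode gives
$$
\Big\|\sup_{t,x}\Big|\int_Ik(t-s,x-x_s)f_s\,dW_s\Big|\Big\|_q\le C\|\hat k\|_{L^1}\|A(I)\|_{q/2}^{1/2},\qquad q=2,3. \tag{S2}
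$$

**Lemma 1.** *Let $k$ be an octave at scale $a$. The following hold with an absolute constant $C$.*

*(a) $|J(k)|\le C\Theta$. More generally, $|J(k')|\le C\sqrt a\,\|\hat k'\|_{L^1}\Theta$ for any kernel $k'$ supported on ages in $[a,4a]$.*

*(b) Moving every point $(s,x_s)$ in the argument of $k$, in an adapted way, by at most $h\le a$ in time and $d$ in space changes $J(k)$ by at most $C(h/a+d/\sqrt a)\Theta$.*

*(c) For a unit source, the pairs separated by the time grid $H\mathbb Z$, with $H\in\mathbb N$, contribute at most $C\min(1,a/H)\Theta$ in absolute value. For a general source, the bound $C(a/H)\Theta$ holds on average over integer shifts of the grid.*

*(d) For a unit source, an adapted change of $x$ on a fraction $\gamma$ of $\Omega\times[0,L]$ changes $J(k)$ by at most $C\sqrt\gamma\,\Theta$.*

*Proof.* (a) Cut the $t$ axis into intervals of length $\lceil a\rceil$. For $t$ in one of them, only $s$ in an enlarged interval $I$ of length at most $Ca$ matters. By Hölder's inequality and (S2) with $q=3$, the contribution is at most $C\|\hat k'\|_{L^1}EA(I)^{3/2}$. Now use $A(I)^{3/2}\le C\sqrt a\sum_{i\in I}\tau_i^{3/2}$ and sum.

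(b) Each exponential changes by at most $h|\nu|+d|\omega|$. Repeat (a), using (S1).

(c) By the proof of (a), a grid point $m$ contributes at most $C\sum_{|i-m|\le Ca}E\tau_i^{3/2}$. This gives the bounds of order $a/H$. For a unit source, (S2) also bounds the contribution at each fixed $t$ by $C$.

(d) For the change of the field, apply (S2) with $q=2$ and with $f$ the indicator of the altered set. For the change of the point where the field is read, use Cauchy–Schwarz. ∎

### I.2 Lattice sources

**Lemma 2.** *Let $f,Q,\varphi$ be as in Proposition 1. Constants here depend only on $K$.*

*(a) Let $I$ be a set of rounds $s\le t-d$, with $d\ge1$. For $q=2,3$, its contribution to $\varphi_t$ has supremum over $x$ bounded in $L^q$ by $C(d^{-1}\sum_{s\in I}\|Q_s\|_{q/2})^{1/2}$.*

*(b) There is a continuum source with the same $Q_s$ and with $\Theta\le C\sum_sEQ_s^{3/2}$, such that*
$$
\Big|E\sum_{t,x}f_t(x)^2\varphi_t(x)-J(k^{1,\infty})\Big|\le C\sum_sEQ_s^{3/2}.
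$$

*Proof.* Divide $(s-1,s]$ into equal slots, one for each site $y$ measured in round $s$. In that slot put the source at $y$, and generate the outcome as a function of the Brownian increment over the slot. Martingale representation writes $f_s(y)\eta_s(y)$ as a stochastic integral over the slot. The resulting source has $E[\tau_s|\mathcal F_{s-1}]=Q_s$. By (2), BDG and Minkowski's inequality, $E[\tau_s^{3/2}|\mathcal F_{s-1}]\le CQ_s^{3/2}$.

For $x\equiv u\pmod2$ we have
$$
p_u(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^u\!\omega\ e^{i\omega x}d\omega . \tag{S3}
$$
Apply BDG to each mode. Since $\int_{-\pi/2}^{\pi/2}\cos^d\omega\,d\omega\le Cd^{-1/2}$, this proves (a).

For $|\omega|\le\pi/2$ we have $|\cos^u\omega-e^{-u\omega^2/2}|\le Cu\omega^4e^{-u\omega^2/2}$. By the same argument, replacing $p_u$ by $\psi(u)G_u$ on ages in $[a,2a)$ causes an error at most $C/a$ times the bound in (a) with $d=a$. These errors are summable over dyadic $a$. By Hölder's inequality they change the lattice gain by at most $C\sum_sEQ_s^{3/2}$.

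After this replacement, the lattice gain is $J(k^{1,\infty})$ with all times rounded up to integers. Lemma 1(b) removes the rounding. ∎

## II. The cubic inequality

For now define $\kappa=\liminf V(L)/\ln L$. It lies in $[0,1/\pi]$, by Sec. C of the EM and because a fixed source has zero gain.

**Lemma 3.** *As $T\to\infty$, uniformly over all sources,*
$$
J(k^{1,T})\le\ln T\,\Big[\kappa\sum_iEQ_i^{3/2}+o(1)\,\Theta\Big]. \tag{S4}
$$

For unit sources on $[0,T]$ this gives $\limsup V(T)/\ln T\le\kappa$, so the limit exists. Together with Lemma 2(b), it proves Proposition 1.

### II.1 One block

Fix an integer $L\ge2$, a source supported on $[0,L]$, and $m\ge0$. Put $A_t=A([0,t])$ and $\Delta=\sup_{t\le L}|A_t-mt|$. We claim that
$$
J(k^{1,L})\le(LV(L)+1)\,m^{3/2}+C_L\,E\Delta^{3/2}. \tag{S5}
$$
By homogeneity in $f$, and continuity at $m=0$, we may take $m=1$.

To define the time change, continue $f$ by $1$ after time $L$. Let $t_r=\inf\{t:A_t>r\}$ and $y_r=x_{t_r}$. Then $B_r=\int_0^{t_r}f\,dW$ is a Brownian motion, and $|t_r-r|\le\Delta$. We have $J(k^{1,L})=\iint\hat k^{1,L}\,E[UM]\,d\nu\,d\omega$, where
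$$
U=\int_0^{A_L}e^{i\nu t_r+i\omega y_r}dr,\qquad M=\int_0^{A_L}e^{-i\nu t_r-i\omega y_r}dB_r .
$$
Define $U',M'$ by replacing $t_r$ with $r$ and $A_L$ with $L$. They give the gain of a unit source, which is at most $LV(L)$.

The difference of the two integrands is bounded by $2$, and its absolute value has integral at most $(1+L|\nu|)\Delta$. With $D=\|\Delta\|_{3/2}$, BDG gives
$$
|E[UM-U'M']|\le\|U-U'\|_{3/2}\|M\|_3+L\|M-M'\|_3\le C_L(1+|\nu|)(D^{1/2}+D^{3/2}).
$$
Integrating against $|\hat k^{1,L}|$ and using Young's inequality proves (S5).

### II.2 Sum over scales

We may assume $T=L^N$, at a cost $C_L\Theta$. Take nested grids of meshes $L^j$, $0\le j\le N$, with a common integer shift. Call their intervals *level-$j$ blocks*. In the band $k^{L^j,L^{j+1}}$, discard the pairs that lie in different level-$(j+1)$ blocks. By Lemma 1(c), some shift makes the total cost at most $CN\Theta$.

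For a random sequence $w_i$, define $\Pi_jw$ on each level-$j$ block as the conditional expectation of the block average of $w$, given the past at the start of the block. These maps are conditional expectations onto decreasing $\sigma$-fields on $\Omega\times\mathbb Z$, and $\Pi_0\tau=Q$. In this subsection let $\|w\|^{3/2}=\sum_iE|w_i|^{3/2}$. BDG and the reverse Minkowski inequality in $L^{3/4}$ give
$$
\sum_j\|\Pi_j\tau-\Pi_{j+1}\tau\|^2\le C\|\tau\|^2 . \tag{S6}
$$

On a level-$(j+1)$ block $B$, let $m_B$ be the value of $\Pi_{j+1}\tau$. Let $\Delta_B$ be the maximum of $\big|A(I)-m_B|I|\big|$ over initial intervals $I$ of $B$. Apply (S5) conditionally on the past, with time unit $L^j$. The retained gain of band $j$ is at most
$$
(V(L)+1)\sum_iEQ_i^{3/2}+C_LL^{-j/2}\sum_BE\Delta_B^{3/2}. \tag{S7}
$$

Let $j\ge r$, and divide $B$ into level-$(j-r)$ blocks $b$. Then $\Delta_B$ is at most the sum of three terms:

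- the maximal absolute value of the martingale with increments $A(b)-E[A(b)\,|\,\text{past of }b]$;
- the quantity $\max_bA(b)+L^{j-r}m_B$;
- the sum $\sum_{i\in B}|\Pi_{j-r}\tau-\Pi_{j+1}\tau|_i$.

The first two have $3/2$ moments at most $CL^{(j-r)/2}\sum_{i\in B}E\tau_i^{3/2}$. For the martingale this follows from BDG and the subadditivity of $x^{3/4}$. Hence
$$
L^{-j/2}\sum_BE\Delta_B^{3/2}\le CL^{-r/2}\Theta+CL^{1/2}\|\Pi_{j-r}\tau-\Pi_{j+1}\tau\|^{3/2}.
$$

Choose $r=r(L)$ with $C_LL^{-r/2}\le1$. By (S6) and Hölder's inequality, the last terms sum over $j$ to at most $C'_LN^{1/4}\Theta$. The bands $j<r$ cost $C'_L\Theta$. Therefore
$$
J(k^{1,T})\le NV(L)\sum_iEQ_i^{3/2}+(CN+C''_LN^{1/4})\,\Theta ,
$$
with $C$ absolute. Divide by $N\ln L$ and let $N\to\infty$. Then let $L\to\infty$ along a sequence realizing the lower limit. This proves Lemma 3. ∎

## III. Nested protocols

### III.1 Construction

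An *$n$-step rule* is a family of bounded functions $\chi_i(\xi_1,\dots,\xi_{i-1})$, $1\le i\le n$, with bounded first and second derivatives, where $n\ge2$. Its *range* is $\rho=n^{-1/2}\max_i\sup|\chi_i|$. Its *gain* is
$$
v=\frac1n\sum_{l<i}\int_{i-1}^idt\int_{l-1}^lds\ E[G_{t-s}(\chi_i-\chi_l)\,\xi_l],
$$
where the $\xi_l$ are independent standard Gaussians.

Fix a rule and an even integer $R\ge2$, and put $L=nR$. Let $r$ be large, $3r\le N\le2^r$, and $T=L^N$. For $1\le j\le N$, divide the rounds $1,\dots,T$ into level-$j$ blocks of length $L^j$. Divide each block into $n$ *segments* of length $U_j=L^{j-1}R$.

We use one detector. Under $\mathbb E_0$ its readings $\eta_t$ are i.i.d. In a given level-$j$ block, let $\xi_l$ be the sum of the readings in segment $l$, divided by $\sqrt{U_j}$. For $t$ in segment $i$, set
$$
w_t^j=\sqrt{U_j}\,\chi_i(\xi_1,\dots,\xi_{i-1}),\qquad \bar x_t=\sum_{j=1}^Nw^j_t .
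$$
The detector is placed at a site $x_t\equiv t\pmod 2$ nearest to $\bar x_t$. Since $\sum_{l\le j}|w^l_t|\le2\rho L^{j/2}$, we have $|x_t|\le C\sqrt T$.

Let $\mathcal H$ be the Hilbert space of predictable sequences, with $\langle h,f\rangle=T^{-1}\sum_tE[h_tf_t]$ and norm $\|\cdot\|$. The maps $\Pi_j$ of Sec. II are orthogonal projections on $\mathcal H$ with decreasing ranges, and $\Pi_0$ is the identity. Define
$$
(\mathcal Kf)_t=\sum_{s<t}p_{t-s}(x_t-x_s)f_s\eta_s,\qquad \mathcal E(f)=\sum_{i=1}^N\|f-\Pi_if\|^2 .
$$
The next lemma reduces $\mathcal K$ to its action on constants. The idea of testing a multiscale operator in this way comes from the $T(1)$ theorem [17], which we do not otherwise use.

**Lemma 4.** *There are numbers $v_j$, $j\ge2r$, independent of $N$, with the following properties, uniformly over readings satisfying the moment conditions in (2).*

*(a) $|v_j-v|\le C_0(1+\rho)R^{-1/4}+o(1)$ as $r\to\infty$, uniformly in $j$, with $C_0$ absolute.*

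*(b) $\mathcal K=\sum_{j=2r}^{N-r}v_j\Pi_{j+r}+F$, where*
$$
|\langle h,Ff\rangle|\le Cr^{3/2}\big(\|h\|\|f\|+\|h\|\,\mathcal E(f)^{1/2}+\|f\|\,\mathcal E(h)^{1/2}\big). \tag{S8}
$$
*Here $C$ depends only on the rule, $R$ and $K$.*

### III.2 Gain of one level

For $q=2$, estimate (S2) uses only orthogonality, so it holds for sums of $f_s\eta_s$. An octave therefore defines an operator on $\mathcal H$ of norm at most $C$. The displacement bound of Lemma 1(b) holds in operator norm, and Lemma 1(c) holds for $f\equiv1$.

As in Lemma 2, replacing $p$ by $\psi G$ and $x$ by $\bar x$ changes $\mathcal K$ by $O(1)$ in norm. Put $a_j=L^{j-1}\sqrt R$ and $k_j=k^{a_j,a_{j+1}}$. Let $\mathcal K_j$ be the operator with kernel $k_j(t-s,\bar x_t-\bar x_s)$. Then $\mathcal K-\sum_{j=2r}^{N-r}\mathcal K_j$ has norm at most $Cr$. Define
$$
v_j=L^{-j-r}\sum_{s<t\le L^{j+r}}E[k_j(t-s,\bar x_t-\bar x_s)\,\eta_s].
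$$

Removing the levels below $j$ from $\bar x$ changes $v_j$ by at most $C\rho R^{-1/4}$. Discarding pairs in different level-$(j+1)$ segments costs $CR^{-1/2}$. For the remaining pairs the higher levels cancel, and only $w^j_t-w^j_s$ is left.

This difference is independent of $\eta_s$ unless $s$ and $t$ lie in different segments $l<i$ of one level-$j$ block. In that case exchangeability lets us replace $\eta_s$ by $\xi_l/\sqrt{U_j}$. By the central limit theorem, which is uniform under (2), the resulting Riemann sum converges to $v$ with the factor $\psi(\sqrt R(t-s))$ inserted. Removing this factor costs at most $CR^{-3/4}$. This proves (a).

### III.3 Operator decomposition

Call an operator *negligible* if its norm is at most $CL^{-r/2}$, which is at most $C/N$. Fix $j$, and put $P=\Pi_{j+r}$ and $\Lambda_j=\Pi_{j-2r}-P$.

In the kernel of $\mathcal K_j$, replace each time by the start of its level-$(j-r)$ block, and replace $\bar x_t$ by $y_t=\sum_{l>j-r}w_t^l$. The change is negligible. The new operator $\mathcal K'$ satisfies $\mathcal K'=\Pi_{j-r}\mathcal K'$, so
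$$
\langle h,\mathcal K'f\rangle=\langle h,P\mathcal K'f\rangle+O(\|\Lambda_jh\|\|f\|).
$$

Next discard pairs in different level-$(j+r)$ blocks, and call the result $\mathcal K''$. The operator $\mathcal K'-\mathcal K''$ is bounded, and its output is supported on a fraction $CL^{-r}$ of each such block. Hence $P(\mathcal K'-\mathcal K'')$ is negligible.

Write $f=Pf+\Lambda_jf+f^\perp$. The middle term contributes $O(\|h\|\|\Lambda_jf\|)$. Within a level-$(j+r)$ block, position differences depend only on the readings in that block. Consequently $P\mathcal K''P-v_jP$ is negligible. It remains to show that
$$
\|P\mathcal K''f^\perp\|\le CL^{-r/2}\|f\| . \tag{S9}
$$

Fix $t$ and a level-$(j-2r)$ block $b$ contributing to $(\mathcal K''f^\perp)_t$. Let $\mathcal F_b$ be the past at the start of $b$, and set $M_b=\sum_{s\in b}f_s^\perp\eta_s$ and $\Sigma_b=\sum_{s\in b}\eta_s$. Since $\Pi_{j-2r}f^\perp=0$,
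$$
E[M_b|\mathcal F_b]=0,\qquad E[M_b\Sigma_b|\mathcal F_b]=\sum_{s\in b}E[f_s^\perp|\mathcal F_b]=0. \tag{S10}
$$

The kernel takes the same value for all $s\in b$, and depends on the readings in $b$ only through $\Sigma_b$. Only the levels in $(j-r,j+r]$ enter $y_t-y_s$. The first and second derivatives of this difference with respect to $\Sigma_b$ are bounded by $Cr$ and $CL^{-(j-r)/2}$. Also $|\partial_xk_j|\le CL^{-j}$ and $|\partial_x^2k_j|\le CL^{-3j/2}$.

Averaging the kernel over the readings after $b$ therefore gives an $\mathcal F_b$-measurable function $\Psi$, evaluated at $\Sigma_b$, with $|\Psi''|\le CL^{(r-3j)/2}$. By (S10), its constant and linear Taylor terms do not contribute. Since $\|\Sigma_b^2\|_2\le CL^{j-2r}$,
$$
\big\|E[\Psi(\Sigma_b)M_b|\mathcal F_b]\big\|_2\le CL^{-(j+3r)/2}\|M_b\|_2 .
$$
At most $CL^{2r}$ blocks $b$ contribute. By Cauchy–Schwarz, their total is at most
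$$
CL^{-r/2}\Big(L^{-j}\sum_{0<t-s\le CL^j}E(f^\perp_s)^2\Big)^{1/2}.
$$
Squaring and averaging over $t$ proves (S9).

Finally, put $D_i=\Pi_{i-1}-\Pi_i$, so that $\mathcal E(f)=\sum_i(N+1-i)\|D_if\|^2$. Since $N\le2^r$, Cauchy–Schwarz gives
$$
\sum_j\|\Lambda_jf\|\le3r\sum_i\|D_if\|\le Cr^{3/2}\mathcal E(f)^{1/2}.
$$
Summing over $j$ proves (S8). ∎

### III.4 Positivity of $\kappa$

Take $n=2$, $\chi_1=0$ and $\chi_2=1-\tanh\xi_1$. Then $G_u(\chi_2)$ is strictly increasing in $\xi_1$, so $v>0$. For a large fixed $R$ and all large $r$, Lemma 4(a) gives $v_j\ge v/2$.

Take $N=2^r$ and standard Gaussian $\eta_t$. This is allowed because Lemmas 2 and 4 use only the moments of $\eta$. Since $\mathcal E(1)=0$, Lemma 4(b) gives $\langle1,\mathcal K1\rangle\ge cN$. In this case the source of Lemma 2(b) can be taken to be a unit source. Thus $V(L^N)\ge cN-C$, and $\kappa>0$.

## IV. Near-optimal rules

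An optimizer of (4) could in principle oscillate arbitrarily fast or travel very far. Either behavior would obstruct nesting. Lemma 3 lets us remove both.

**Lemma 5.** *There is an absolute $C$ with the following property. For every $\delta\in(0,\frac12)$ and all large $n$, some $n$-step rule has gain $v\ge(\kappa-C\delta)\ln n$ and range $\rho\le\sqrt b$, where $b=\lceil n^\delta\rceil$.*

*Proof.* Put $H=nb$. Take a unit source on $[0,H]$ with $J(k^{1,H})\ge(\kappa-o(1))H\ln H$. Decompose $k^{1,H}=k^{1,b}+k^{b,n}+k^{n,nb}$. After rescaling, Lemma 3 bounds the gain of each band $k^{a,a'}$ by $(\kappa+o(1))H\ln(a'/a)$. Each of these bounds must therefore be nearly attained:
$$
J(k^{u,ub})\ge(\kappa-o(1))H\ln b,\qquad u\in\{1,n\}. \tag{S11}
$$

**Localization.** Cut the line into cells of width $w=\sqrt{ub}$, with a uniformly random offset. Let $J_c$ be the gain, for the kernel $k^{u,ub}$, of the source $f_s=\mathbf 1\{x_s\in c\}$. Averaged over the offset, $\sum_cJ_c$ is the gain of the original source with the kernel multiplied by $(1-|x|/w)_+$.

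For an octave $k$ at scale $a\le ub$, the removed kernel $k'=k\min(1,|x|/w)$ satisfies $\|\hat k'\|_{L^1}\le C/w$. To see this, scale to $a=1$ and use $\|\hat k'\|_{L^1}\le C\|(1-\partial_u)(1-\partial_x)k'\|_{L^2}$. By Lemma 1(a), the total loss is at most $CH$. So for some offset, $\sum_cJ_c$ also satisfies (S11).

Let $Q_{i,c}$ be the expected fraction of the $i$th time interval of length $u$ spent in cell $c$, given the past at its start. Apply Lemma 3 to each cell, with time unit $u$:
$$
\sum_cJ_c\le u\ln b\,\Big[\kappa\sum_{i,c}EQ_{i,c}^{3/2}+o(H/u)\Big].
$$
Now $\sum_cQ_{i,c}^{3/2}\le\max_cQ_{i,c}^{1/2}\le1$, and $\kappa>0$. Hence the average over $i$ of $E\max_cQ_{i,c}$ tends to $1$.

Let $\hat x^u$ be the center of a maximizing cell. It is constant on intervals of length $u$ and known at their start. Outside a fraction $o(1)$ of $\Omega\times[0,H]$, it satisfies $|x-\hat x^u|\le\frac12\sqrt{ub}$.

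**Extraction of the rule.** Set $x'=\hat x^1$ when $|\hat x^1-\hat x^n|\le\sqrt{nb}$, and $x'=\hat x^n$ otherwise. Then $|x'-x|\le\sqrt b$ outside a fraction $o(1)$. Replace $x$ by $x'$, discard pairs separated by $n\mathbb Z$, and round times up to integers. By Lemma 1 this costs at most $CH\ln b+o(H\ln H)$.

Choose the best time interval of length $n$, and subtract $\hat x^n$ from the positions in it. We obtain positions $|x_i|\le\sqrt{nb}$ and Brownian increments $\xi_i$, with $\xi_i$ independent of $(x_1,\xi_1,\dots,x_i)$, such that
$$
\frac1n\sum_{l<i}\psi(i-l)\,E[G_{i-l}(x_i-x_l)\xi_l]\ge(\kappa-C\delta)\ln n .
$$

Sampling successively from conditional laws realizes $x_i$ as a function of $\xi_1,\dots,\xi_{i-1}$ and an independent seed. Fix a seed for which the sum is at least its mean. Approximate the resulting functions almost everywhere by smooth compactly supported ones with the same bound. By dominated convergence the loss can be made at most $1$. Undoing the time rounding and removing $\psi$ costs $O(1)$, which gives the bound on $v$. ∎

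Take $R=2b^2$ in Sec. III. The error in Lemma 4(a) is then bounded by an absolute constant for large $r$, and $\ln L\le(1+3\delta)\ln n$ for large $n$. Consequently, for any $\kappa'\in(0,\kappa)$ there are a rule and an $R$ such that
$$
\kappa'\ln L\le v_j\le C\qquad\text{for all large }r\text{ and all }j\ge2r. \tag{S12}
$$

## V. Lower bound on the entropy

The first inequality in (5) follows from $\pi_t(x)\le\max\pi_t$ and Jensen's inequality. For the second, let $T_*=e^{(1-\delta)/(\kappa\varepsilon)}$ and $T=\min(t,\lfloor T_*\rfloor)$. Revealing $X_{t-T}$ can only increase $\mathbb E\max\pi_t$. By the Markov property we may therefore assume $t=T$. The weight of $x$ after round $T$ is at most $2z_{T+1}(x+1)$. So it suffices to prove
$$
E\sup_xz_{T+1}(x)\le C/\sqrt T . \tag{S13}
$$

Use the source $f_s=\sqrt{\mu_s}\,z_s$, for which $Q_s=\sum_x\mu_s(x)z_s(x)^2$. All moments below are finite by (2).

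Partition $\{1,\dots,T+1\}$ into consecutive intervals $I_1,\dots,I_m$ whose lengths first roughly double and then roughly halve. We can arrange that $m\le C\ln(T+1)$, that $|I_1|=|I_m|=1$, and that neighboring lengths differ by a factor at most $4$. With $t_j=\max I_j$, we then have $t_j\le5t_{j-1}$. Define
$$
y_j=\sqrt{t_j}\,\Big(\frac1{|I_j|}\sum_{t\in I_j}EQ_t^{3/2}\Big)^{1/3}.
$$

**Inside an interval.** For $t\in I_j$, write (3) as $z_t=\zeta_t+\varepsilon\varphi_t$, where $\varphi$ is the field produced by the rounds in $I_j$. Multiply by $\mu_tz_t^2$ and sum. Since $\sum_x\mu_tz_t^3\ge Q_t^{3/2}$, Proposition 1 gives, for small $\varepsilon$,
$$
\sum_{t\in I_j}EQ_t^{3/2}\le\sum_{t\in I_j}E\big[Q_t\sup_x|\zeta_t|\big]+\Big(1-\frac\delta2\Big)\sum_{t\in I_j}EQ_t^{3/2}.
$$
By Hölder's inequality,
$$
y_j\le\frac2\delta\,\tilde y_j,\qquad \tilde y_j=\sqrt{t_j}\,\Big(\frac1{|I_j|}\sum_{t\in I_j}E\sup_x|\zeta_t|^3\Big)^{1/3}. \tag{S14}
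$$

**Earlier intervals.** The field $\zeta_t$ is $p_t\le C/\sqrt t$ plus $\varepsilon$ times the contributions of the intervals $I_i$ with $i<j$. We bound their suprema in $L^3$ by Lemma 2(a). Put $d=t-t_i$.

If $i\le j-2$, then $d\ge|I_i|/4$, and so $t/(d\,t_i)=1/d+1/t_i\le5/|I_i|$. The contribution is at most
$$
C\Big(\frac{|I_i|}{d\,t_i}\Big)^{1/2}y_i\le\frac{Cy_i}{\sqrt t}.
$$

If $i=j-1$, the ages in $[a,2a)$ contribute at most $C(|I_i|/a)^{1/3}y_i/\sqrt{t_i}$, by Hölder's inequality. Sum over $a=d,2d,\dots$, and take the cubic mean over $1\le d\le|I_j|$. The result is at most $C(\ln T_*)^{1/3}y_i/\sqrt{t_i}$.

Together these give
$$
\tilde y_j\le C\Big[1+\varepsilon(\ln T_*)^{1/3}y_{j-1}+\varepsilon\sum_{i<j}y_i\Big],\qquad y_0=0. \tag{S15}
$$
Let $y_j^*=\max_{i\le j}y_i$. Since $\varepsilon(\ln T_*)^{1/3}\to0$, (S14) and (S15) imply $y_j^*\le C_\delta(1+\varepsilon\sum_{i<j}y_i^*)$ for small $\varepsilon$. Hence $y_j^*\le C_\delta e^{C_\delta\varepsilon m}$, which is bounded because $\varepsilon m\le C/\kappa$.

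By (S15), $\tilde y_m$ is bounded too. On $I_m=\{T+1\}$ we have $z=\zeta$, so (S13) follows. This proves part (a) of the Theorem. ∎

## VI. Amplification

We prove Proposition 2. Fix a rule satisfying (S12) with $\kappa'>\kappa/(1+\delta)$. Put $r=\lceil2\log_2(1/\varepsilon)\rceil$, and let $N$ be the largest integer such that
$$
\theta:=1-\varepsilon\sum_{j=2r}^{N-r}v_j\ \ge\ \varepsilon r^4 .
$$
For small $\varepsilon$ we have $3r\le N\le2^r$ and $\theta\le2\varepsilon r^4$. Moreover,
$$
\ln T=N\ln L\le\frac1{\kappa'\varepsilon}+Cr\le\frac{1+\delta}{\kappa\varepsilon}.
$$
The run is the nested protocol with these parameters.

Let $z^x$ be the weights for a particle started at $x$, and set $\mathsf z_t=\sum_{x\in2\mathbb Z}z_t^x(x_t)$. Equation (3) gives $\mathsf z=1+\varepsilon\mathcal K\mathsf z$. By Lemma 4(b), the sequence $h=\theta\mathsf z-1$ satisfies $(1-\varepsilon\mathcal K)h=\varepsilon F1$. Take the inner product with $h$ and divide by $\varepsilon$:
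$$
\frac\theta\varepsilon\|h\|^2+\sum_{j=2r}^{N-r}v_j\|h-\Pi_{j+r}h\|^2=\langle h,Fh\rangle+\langle h,F1\rangle .
$$
The sum on the left is at least $c\,\mathcal E(h)-Cr\|h\|^2$. By (S8) and Young's inequality, the right side is at most $c\,\mathcal E(h)+Cr^3(\|h\|^2+1)$. Since $\theta/\varepsilon\ge r^4$,
$$
\|\theta\mathsf z-1\|^2\le C/r . \tag{S16}
$$
This is the rigorous form of (7), with $g=\varepsilon/\theta\ge1/(2r^4)$.

Put $\xi=T^{-1/2}\sum_t\eta_t$ and $Y=\frac12(\operatorname{sgn}\xi-E\operatorname{sgn}\xi)$. For a particle started at $x$, the likelihood ratio of the record is $1+\varepsilon\sum_tz_t^x(x_t)\eta_t$. Therefore
$$
\sum_{x\in2\mathbb Z}\mathbb E^xY=g\,E\Big[Y\sum_t(1+h_t)\eta_t\Big]\ge g\sqrt T\,\Big(\tfrac12E|\xi|-\|h\|\Big).
$$
By (2), $E|\xi|\ge(E\xi^4)^{-1/2}\ge c$. Together with (S16), this proves (9). ∎

## VII. From amplification to tracking

We prove Proposition 3. In this section probabilities refer to the true law, with the particle present. Let $g=\ln^{-4}(1/\varepsilon)$ and $\mathcal I=\sum_{x\in2\mathbb Z}\mathbb E^xY\ge cg\sqrt T$. All runs start at even times and are centered at even sites.

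### VII.1 Probes

Let $M=\lceil e^{1/\sqrt\varepsilon}\rceil$ and $\ell=\sqrt{MT}$. A *probe* consists of $M$ consecutive runs with a common center, taken here to be $0$. From their outputs it computes
$$
\mathcal T=\sum_{i<j\le M}\frac{Y_iY_j}{\sqrt{j-i}} .
$$
Let $O_i$ be the indicator that the walk enters the window $|x|\le C\sqrt T$ during run $i$. Given the path, the $Y_i$ are independent, and their means are at most $O_i$ in absolute value. For $0=i_0<i_1<\dots<i_m$, the Markov property and $p_u\le C/\sqrt u$ give
$$
\mathbb E[O_{i_1}\cdots O_{i_m}]\le C^m\prod_{l=1}^m(i_l-i_{l-1})^{-1/2}. \tag{S17}
$$

**Mean.** For even $x,y$, let $\mathsf m(x,y)=\mathbb E^x[Y;X_T=y]$. Its total sum is $\mathcal I$. Since $|\mathsf m(x,y)|\le\mathbb P^x(O_1=1,X_T=y)$, Gaussian tail bounds give
$$
\sum_{x,y}|\mathsf m(x,y)|\Big(1+\frac{|x|+|y|}{\sqrt T}\Big)\le C\sqrt T .
$$
For a particle started at $x_0$, and for $i\ge2$ and $j\ge i+2$,
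$$
\mathbb E[Y_iY_j]=\sum_{x,y,x',y'} p_{(i-1)T}(x-x_0)\,\mathsf m(x,y)\,p_{(j-i-1)T}(x'-y)\,\mathsf m(x',y').
$$
By (S3), $|p_u(x)-p_u(x')|\le C|x-x'|/u$ for sites of equal parity. Hence
$$
\mathbb E[Y_iY_j]=\mathcal I^2\,p_{(i-1)T}(x_0)\,p_{(j-i-1)T}(0)+O\Big(\frac1{i\sqrt{j-i}}+\frac1{\sqrt i\,(j-i)}\Big).
$$
The error terms, and the terms with $i=1$ or $j=i+1$, contribute $O(\sqrt M)$ to $\mathbb E\mathcal T$. The main terms are nonnegative. If $|x_0|\le\ell$, we keep those with $M/4\le i\le M/2$. Since $g^2\ln M\to\infty$, we obtain
$$
\mathbb E\mathcal T\ge c_1g^2\sqrt M\ln M . \tag{S18}
$$

**Second moment.** Expand $\mathcal T^2$. Terms with two distinct indices sum to at most $CM\ln M$. Terms with three distinct indices sum to at most $C\ln M\,\mathbb E(\sum_iO_i)^2\le CM\ln M$.

For four distinct indices, order them and use (S17). Bound each of the two weights by the inverse square root of the gap just before its larger index. These are two different gaps, and summing over each gives $C\ln M$. Summing over each of the other two gaps gives $C\sqrt M$. Thus $\mathbb E\mathcal T^2\le CM\ln^2M$.

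The probe *clicks* if $\mathcal T$ is at least half the right side of (S18). It has two properties.

- If the particle starts within $\ell$ of the center, the probe clicks with probability at least $cg^4$, by the Paley–Zygmund inequality.
- Given a path that stays farther than $\ell$ from the center, $\mathcal T$ has mean zero and variance at most $CM\ln M$. The probe then clicks with probability at most $C/(g^4\ln M)\le\varepsilon^{1/3}$.

### VII.2 Scans

Let $w=\lceil\varepsilon^{-1/10}\rceil$ and $D=w^2\ell$. A *scan* with center $y$ performs $w^3$ probes, centered at independent uniform even sites within $D$ of $y$. It *succeeds* if some probe clicks, and then returns the center of the first such probe. Otherwise it returns $y$.

A scan lasts $D^2/w$ rounds. With probability $1-o(1)$, the walk stays within $D/10$ of its initial position during the scan. The probability of a click from a probe whose center the walk did not approach within $\ell$ is at most $w^3\varepsilon^{1/3}=o(1)$. While the particle is within $0.6D$ of $y$, each new probe clicks with conditional probability at least $cg^4/w^2$, and $g^4w\to\infty$.

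Therefore there is $\gamma=o(1)$ such that, conditionally on any past:

1. If the particle starts within $D/2$ of $y$, then with probability at least $1-\gamma$ the scan succeeds and returns a point within $D/2$ of the particle's final position.
2. If it starts farther than $2D$ from $y$, the scan succeeds with probability at most $\gamma$. We call such a success *spurious*.

### VII.3 Recovery after a loss

From now on, measure distance in units of $D$ and time in scans. The observer keeps an *anchor* $\hat X$, initially $0$, and performs trials $i=1,2,\dots$.

Trial $i$ begins at a uniform even site within $i^{2/3}$ of the anchor. It makes $n_i=\lceil\log_2(i+1)\rceil$ scans, each centered at the point returned by the previous one. If all of them succeed, the trial *passes*. The last returned point then becomes the anchor, and the count restarts at $i=1$. We call this a *reset*, and count time $0$ as one.

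Let $e_s=1+|X-\hat X|$ after $s$ scans. Put $u_s=\mathbb E[e_s^6;\text{reset at }s]$ and $d_i=n_1+\dots+n_i\le i^2$.

**Error at a reset.** Suppose first that the trial passing at time $s$ contains a scan that is not spurious, and that the last such scan is followed by $j$ spurious ones. This has probability at most $\gamma^j$. In that case $e_s$ is at most $j+4$ plus the displacement of the walk over the last $j+1$ scans. By Cauchy–Schwarz, these events contribute at most $C\sum_j(j+1)^6\gamma^{j/2}\le C$ to $u_s$.

Otherwise all its scans are spurious. If it is trial $i$, the previous reset occurred at $s-d_i$. Given the past at that time, the event has probability at most $\gamma^{n_i}$. The error has grown by at most $i^{2/3}+n_i$ plus the displacement over $d_i$ scans. Hence
$$
u_s\le C+C\sum_{i:\,d_i\le s}i^6\gamma^{n_i/2}u_{s-d_i}.
$$
For small $\gamma$ the coefficients sum to less than $1/2$. By induction, $\sup_su_s\le C$.

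**Time between resets.** Start from a reset with error variable $e$. As long as the particle stays within $m^{2/3}$ of the anchor, each trial $i\in(m,2m]$ passes with conditional probability at least
$$
c\,m^{-2/3}(1-\gamma)^{n_i}\ge c\,m^{-3/4}.
$$
The first $2m$ trials take at most $Cm\ln(m+1)$ scans. In that time the walk moves more than $m^{2/3}/2$ with probability at most $C\exp(-cm^{1/4})$. So the probability that none of them passes is at most
$$
\mathbf 1\{e>m^{2/3}/2\}+C\exp(-cm^{1/4})\le C\,e^{10}\,m^{-20/3}.
$$
It follows that the next $d$ scans contain no reset with probability at most $C\,e^{10}(1+d)^{-6}$.

**Error at a fixed time.** Decompose according to the last reset up to time $s$, and apply Cauchy–Schwarz conditionally on the past at that reset:
$$
\mathbb E\,e_s\le C\sum_{d=0}^s(1+d)^{-3}\,\mathbb E\big[(e_{s-d}+\sqrt d)\,e_{s-d}^5;\ \text{reset at }s-d\big]\le C\sup_{s'}u_{s'}\le C .
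$$
Within a scan, the walk moves by at most one unit on average. In the original units, therefore,
$$
\sup_t\mathbb E|X_t-\hat X_t|\le CD\le\sqrt T\,\exp(C/\sqrt\varepsilon).
$$
This proves Proposition 3 and completes the proof of the Theorem. ∎
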